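\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\softmax}{\operatorname{softmax}}
\newcommand{\Log}{\operatorname{Log}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Extrapolated Closed-Form Diffusion Models\\ Escape the Curse of Dimensionality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Smoothing the closed-form score of a training set gives a diffusion model that produces new samples without training. Those samples are barycenters of training points, and matching the target can take a training set that is exponentially large in the dimension $d$. We show that this cost is not inherent to smoothing. We over-smooth the closed-form score at polylogarithmically many levels and extrapolate back to zero smoothing with fixed signed weights. Given $\exp(\operatorname{polylog} d)$ training points, the resulting sampler follows the population flow of any hidden Markov random field in a uniqueness regime, supported on a product of $d$ spheres, convex bodies or alphabets in an unknown basis. It fits no parameters and is given neither the basis nor the graph. The same formula performs guidance towards regions that are exponentially unlikely under the data. In contrast, nonnegative smoothing of the score and arbitrary linear smoothing of the density both need $\exp(\Omega(d))$ samples. We also show that estimating the score by any distance-based weighting of the training points needs $\exp(\Omega(\log^2 d))$ samples.
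\end{abstract}

\section{Introduction}

A score-based generative model (SGM) turns Gaussian noise into data by following a velocity field built from the score of the noised target. For a finite training set this score is an explicit softmax average of the training points, and following it reproduces those points. \citet{scarvelis} observed that smoothing this formula is enough to generate new samples. Their \emph{smoothed closed-form diffusion models} ($\sigma$-CFDMs) need no training, and they suggest that smoothness may be part of why neural SGMs generalize.

That work also records two obstacles to this view in high dimensions:
\begin{enumerate}
\item A $\sigma$-CFDM outputs barycenters of training points. On a sparsely sampled manifold, these lie far from most of the target.
\item A trained network maps noisy test images to points outside the convex hull of its training set, which a $\sigma$-CFDM cannot do.
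\end{enumerate}

It is natural to conclude that smoothing only interpolates between neighbors. Generalizing from far fewer than $e^d$ samples would then require either training or built-in knowledge of the data, such as the locality of pixels.

We prove that it requires neither. The idea is that a \emph{heavily} smoothed closed-form score spreads its weight over the whole training set, so it estimates its population counterpart at rate $N^{-1/2}$ in any dimension. Heavy smoothing introduces a large bias. But when the target has no phase transition, that bias is an analytic function of the smoothing level and can be removed by extrapolation. The result is an \emph{extrapolated CFDM}: a fixed linear combination of a few softmax averages of the training set.

We make four contributions.
\begin{enumerate}
\item In Section~\ref{sec:model}, we define the extrapolated score and show that it converges uniformly to the population score wherever the latter is analytic in the smoothing level.
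\item In Section~\ref{sec:sampling}, we prove our main theorem. A single choice of weights lets a forward Euler sampler generalize from quasi-polynomially many points, on a nonparametric class of targets with $d$ degrees of freedom and in any ambient dimension.
\item The same theorem gives a training-free form of \emph{guidance}, a direction that \citet{scarvelis} left open. The guided target may be nearly singular with respect to the data distribution.
\item In Section~\ref{sec:lower}, we show that signed weights are necessary, that smoothing the density cannot replace smoothing the score, and that a quasi-polynomial sample size is unavoidable for score estimators of this form.
\end{enumerate}

\section{Related work}

\emph{Score smoothing} was introduced as a sampler by \citet{scarvelis}. \citet{chen}, \citet{gabriel} and \citet{farghly} study its interpolation effect, its bias and variance, and its adaptation to manifolds. \citet{zhou} raise the softmax temperature, which is the smoothing we start from, and \citet{yao} correct a smoothed model's first two moments. \citet{lyu} prove the Wasserstein rate $N^{-2/(d+4)}$ on $d$-dimensional manifolds for a closed-form sampler with one long final step. Rates of this type need exponentially many samples, in line with the analysis of the unsmoothed score by \citet{biroli}. \citet{kamb} obtain combinatorial generalization from a closed form by imposing locality on a known pixel grid. To our knowledge, no smoothing of the closed-form score that is blind to such structure was known to generalize from subexponentially many samples.

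\emph{Trained} models are known to escape the curse of dimensionality on structured targets. \citet{gottwald} treat graphical models with a known graph, \citet{moitra} learn censored high-temperature fields in known coordinates, and \citet{gatmiry} learn Gaussian mixtures by polynomial regression. Closest in scope is \citet{baliga}, who considers smooth laws whose Gaussian tilts have bounded covariance. For these, $\exp(\Theta(\log^2d))$ samples are necessary and sufficient to learn the score at a fixed noise level. Our targets satisfy that covariance bound, so we do not claim that their unguided learnability is new, and our exponent is larger. What is new is that a fixed linear filter applied to the memorizing score suffices. Our guarantee is also uniform over queries, including exponentially atypical ones. This is what permits guidance, and an $L^2$ bound under the data distribution does not provide it.

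Our proofs borrow several ideas. Extrapolating through a zero-free region of a partition function is the interpolation method of \citet{barvinok}. There the model is known and its Taylor coefficients are computed, whereas we only have samples. Deriving zero-freeness from a contracting recursion follows \citet{peters} and \citet{liu-sinclair}, with a recursion in the style of \citet{gamarnik}. In statistics, over-smoothing and then extrapolating appears in the SIMEX method \citep{cook} and in multiscale nearest neighbors \citep{okuno}.

\section{Preliminaries: The tempered closed-form score}

Let $x_1,\dots,x_N$ be independent samples from a compactly supported distribution $\rho$ on $\R^D$. We allow a bounded \emph{guidance function} $r$, fixed independently of the training set, and aim to sample from
\[
\rho^r(dx)\propto e^{r(x)}\rho(dx).
\]
For example, $r$ may be a reward or the log-likelihood of an observation. Unconditional generation is the case $r=0$.

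We use the interpolation $z=tx+(1-t)g$ with $g\sim\mathcal N(0,I)$ and $0\le t<1$ \citep{liu}. Define the logit
\begin{equation}\label{eq:logit}
\ell_{t,z}(x)=r(x)+\langle\theta,x\rangle-\tfrac\beta2\|x\|^2,
\qquad \theta=\frac{tz}{(1-t)^2},\quad \beta=\frac{t^2}{(1-t)^2}.
\end{equation}
Up to a term that does not depend on $x$, this equals $r(x)-\|z-tx\|^2/(2(1-t)^2)$. For an inverse temperature $u$, the closed-form and population denoisers are
\begin{equation}\label{eq:denoisers}
\hat x^u_t(z)=\sum_{i=1}^N\softmax\big(u\,\ell_{t,z}(X)\big)_i\,x_i,
\qquad
\bar x^u_t(z)=\frac{\int x\,e^{u\ell_{t,z}(x)}\rho(dx)}{\int e^{u\ell_{t,z}(x)}\rho(dx)},
\end{equation}
where $\ell_{t,z}(X)$ lists the logits of the training points.

The function $\bar x_t:=\bar x^1_t$ is the posterior mean of $x\sim\rho^r$ given $z$. It determines the population score $(t\bar x_t(z)-z)/(1-t)^2$ and the velocity field $(\bar x_t(z)-z)/(1-t)$. The flow of this field carries $\mathcal N(0,I)$ to the law of $tx+(1-t)g$ with $x\sim\rho^r$. Replacing $\bar x_t$ by $\hat x^1_t$ gives the closed-form score, which memorizes. We work with denoisers throughout.

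\section{Extrapolated closed-form diffusion models}\label{sec:model}

\subsection{Definition}

\citet[Section 4.2]{scarvelis} smooth the score by adding scalar noise to the logits and averaging. For a suitable noise law, this average is exactly $\hat x^u_t$. The identity is classical in discrete choice theory \citep{cardell}, and Appendix~\ref{app:stable} includes the short proof.

\begin{proposition}[Tempering is smoothing]\label{prop:stable}
Let $0<u<1$, and let $\xi_1,\dots,\xi_N$ be independent positive stable variables with $\E e^{-s\xi_i}=e^{-s^u}$. Then $\E\softmax(\ell+\log\xi)=\softmax(u\ell)$ for every $\ell\in\R^N$.
\end{proposition}

Thus small $u$ means heavy smoothing, and $u=1$ means none. We evaluate $\hat x^u_t$ at $M$ small values of $u$ and extrapolate to $u=1$, after a change of variables. Given $d\ge1$, $a,b\in(0,1]$ and an integer $M\ge1$, set
\[
\varphi(w)=\frac ba\Big((1-w)^{-a/4}-1\Big),\qquad
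\kappa=\Big(1+\frac ab\Big)^{4/a},\qquad w_*=1-\frac1\kappa,
\]
so that $\varphi(0)=0$ and $\varphi(w_*)=1$. For $m=1,\dots,M$, let
\begin{equation}\label{eq:filter}
w_m=\frac{m}{4dM},\qquad u_m=\varphi(w_m),\qquad c_m=\prod_{l\ne m}\frac{w_*-w_l}{w_m-w_l}.
\end{equation}
We call $(u_m,c_m)_{m\le M}$ the \emph{filter}. The \emph{extrapolated closed-form denoiser} is
\begin{equation}\label{eq:extrapolated}
\tilde x_t(z)=\sum_{m=1}^M c_m\,\hat x^{u_m}_t(z).
\end{equation}
The filter does not depend on the training set, on $z$, or on $t$. Its weights sum to one and alternate in sign, so $\tilde x_t(z)$ is an affine combination of training points that can leave their convex hull.

\subsection{Effect of extrapolating the score}

Extrapolating the curve $u\mapsto\hat x^u_t(z)$ exactly would return the memorizing denoiser. With a limited number of nodes, something else happens. Near $u=0$ the empirical and population curves are almost identical, so the filter extrapolates the \emph{population} curve. This succeeds if that curve is analytic on
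\[
\Omega_{a,b}=\big\{u\in\mathbb C:\ |\Re u|<2,\ \ |\Im u|<\max(b,\,a\Re u)\big\},
\]
a thin strip that widens into a sector.

\begin{theorem}[The extrapolated score recovers the population score]\label{thm:score}
Suppose $\|x\|\le\sqrt d$ and $|r(x)|\le d/b$ on the support of $\rho$, and let $P$ project onto the span of this support. Let $\mathcal G$ be the set of pairs $(t,z)$ such that $\|P\theta\|\le\sqrt d/b$, $\beta\le1/b$, and $u\mapsto\bar x^u_t(z)$ extends holomorphically to $\Omega_{a,b}$ with norm at most $B$. Then
\[
\E\sup_{(t,z)\in\mathcal G}\|\tilde x_t(z)-\bar x_t(z)\|\ \le\ 2\kappa B\,e^{-M/(2\kappa)}+\frac{3\,(22d)^M}{\sqrt N}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:score}. Each additional node multiplies the required sample size by $O(d^2)$, while the bias decays geometrically in $M/\kappa$. If $a$ is a constant and $1/b$ is polylogarithmic in $d$, then $\kappa$ is polylogarithmic too. The next section establishes exactly this for a large class of targets.

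\section{Sampling algorithm}\label{sec:sampling}

\subsection{Forward Euler scheme}

Algorithm~\ref{alg} takes $S$ Euler steps up to a time $T<1$ and then returns the denoised point. The final projection only limits the effect of rare atypical seeds. The guidance function enters through its values on the training set.

\begin{algorithm}[h]
\caption{Sampling from an extrapolated CFDM}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} points $x_i$, values $r(x_i)$, filter $(u_m,c_m)$, end time $T$, steps $S$, seed $z_0\sim\mathcal N(0,I)$
\FOR{$n=0,\dots,S-1$}
\STATE $t_n\gets nT/S$
\STATE $z_{n+1}\gets z_n+\dfrac TS\cdot\dfrac{\tilde x_{t_n}(z_n)-z_n}{1-t_n}$
\ENDFOR
\STATE {\bfseries return} the projection of $\tilde x_T(z_S)$ onto the ball $\{\|x\|\le\sqrt d\}$
\end{algorithmic}
\end{algorithm}

We compare its output with the \emph{ideal output} $x^*(z_0)=\bar x_T(Z_T)$, where $Z_t$ is the exact population flow started at $z_0$.

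\subsection{A class of high-dimensional targets}

Our targets have $d$ interacting factors of variation, each displayed in its own unknown subspace.

\begin{definition}[Hidden field]\label{def:field}
Let $V_1,\dots,V_d\subset\R^D$ be mutually orthogonal subspaces of dimension at most $q$, with projections $P_j$. Take a graph on $\{1,\dots,d\}$ and hidden states $y_j$, in arbitrary probability spaces with measures $\mu_j$, whose joint law is proportional to
\[
\exp\Big(\sum_{\text{edges }ij}\Phi_{ij}(y_i,y_j)\Big)\prod_j\mu_j(dy_j).
\]
For each edge let $\tau_{ij}=\tanh(\Delta_{ij}/4)$, where
\[
\Delta_{ij}=\sup\big[\Phi_{ij}(v,y)-\Phi_{ij}(v,y')-\Phi_{ij}(v',y)+\Phi_{ij}(v',y')\big].
\]
Assume that for some $W<\infty$ and $\gamma\in(0,1)$, every vertex $j$ and every neighbor $k$ of $j$ satisfy
\begin{equation}\label{eq:unique}
\sum_{i\sim j}\|\Phi_{ij}\|_\infty\le W,\qquad \sum_{i\sim j,\ i\ne k}\tau_{ij}\le1-\gamma .
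\end{equation}
A \emph{hidden field} is the law of $x=\sum_j\psi_j(y_j)$, for measurable maps $\psi_j$ into the unit balls of the $V_j$. A guidance function is \emph{$R$-admissible} if $r(x)=\sum_jr_j(P_jx)$ with $|r_j|\le R$.
\end{definition}

Condition \eqref{eq:unique} holds for all product measures. It holds for all Markov chains with bounded potentials, at any temperature, and hence for the corresponding hidden Markov models. For Ising models with degrees at most $n$ and couplings at most $J$ in absolute value, it holds throughout the tree uniqueness regime $(n-1)\tanh J<1$. The graph may also be dense.

Our best bound uses a mild condition on the individual factors. Let $\nu_j$ be the law of $\psi_j$ under $\mu_j$. We call the field \emph{$K$-regular} if
\begin{equation}\label{eq:regular}
\int Ee^{-E}\,d\nu_j\le K\int e^{-E}\,d\nu_j
\end{equation}
for all $j$ and every function $E(x)=\frac\beta2\|x\|^2-\langle\theta,x\rangle+\text{const}$, with $\beta\ge0$, whose minimum on the support of $\nu_j$ is zero. This holds for finite alphabets with masses bounded below. It also holds for spheres and convex bodies with densities bounded above and below (Appendix~\ref{app:regular}). The densities need not be smooth.

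\subsection{Generalization and guidance}

\begin{theorem}[Generalization from quasi-polynomially many samples]\label{thm:main}
For all $q,W,\gamma,K,R$ there is a constant $C$ with the following property. Given $d\ge2$, $\eta\in(0,1]$ and $\varepsilon\in(0,\frac12)$, set
\[
T=\frac1{1+\eta},\qquad \lambda=\eta^{-2}+\log(d/\varepsilon).
\]
There is a filter \eqref{eq:filter} with $M\le\lambda^C$, depending only on these parameters, such that the following holds for every $K$-regular hidden field $\rho$ in every $\R^D$ and every $R$-admissible $r$. If
\[
N\ge\exp(\lambda^C)\qquad\text{and}\qquad S\ge e^{C\lambda},
\]
then with probability at least $1-\varepsilon$ over the training set:
\begin{enumerate}
\item The output of Algorithm~\ref{alg} is within $\varepsilon$ of $x^*(z_0)$ for all seeds $z_0$ in a set of Gaussian measure at least $1-\varepsilon$. This set does not depend on the training set.
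\item The law $\tilde\rho$ of the output, given the training set, satisfies $W_2(\tilde\rho,\rho^r)\le\eta\sqrt{qd}+\varepsilon$.
\end{enumerate}
Without regularity, the same holds with $\lambda^C$ replaced by $\exp(C\sqrt\lambda/\eta)$.
\end{theorem}

Appendix~\ref{app:main} contains the proof. The data have scale $\sqrt d$, so $\eta$ is the relative error. Any relative error $1/\operatorname{polylog}d$ is reached from $\exp(\operatorname{polylog}d)$ samples. Without regularity, any fixed relative error is reached from $\exp(d^{o(1)})$ samples. For discrete data, the absolute error can be made small as well.

\begin{corollary}[Discrete targets]\label{cor:discrete}
Suppose each $\nu_j$ consists of atoms of mass at least $p$ that are at least $p$ apart. For a suitable filter and end time, Algorithm~\ref{alg} achieves $W_2(\tilde\rho,\rho^r)\le2\varepsilon$ with probability at least $1-\varepsilon$ once $N\ge\exp(\log^C(2d/\varepsilon))$ and $S\ge(d/\varepsilon)^C$. Here $C$ depends only on $q,W,\gamma,R,p$.
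\end{corollary}

Part 1 of the theorem implies that two models built on independent training sets send the same seed to nearly the same sample. \citet{kadkhodaie} observed this behavior in trained networks.

To see the reach of the guidance statement, let $\rho$ be uniform on $\{\pm1\}^d$ and let $r$ be the sum of the coordinates. The typical set of $\rho^r$ has mass $e^{-\Omega(d)}$ under $\rho$, so with high probability it contains no training point. Algorithm~\ref{alg} samples from $\rho^r$ nonetheless.

\section{Lower bounds}\label{sec:lower}

Throughout this section, $r=0$.

\subsection{Impact of the signs and of smoothing the score}

Our model uses signed weights, and it applies them to the score rather than to the density. Dropping either feature brings back the exponential cost, already for product measures covered by Corollary~\ref{cor:discrete}. For signed measures of equal mass, $W_1$ denotes the supremum over $1$-Lipschitz test functions.

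\begin{proposition}[Other smoothers need exponentially many samples]\label{prop:exp}
Let $\rho_v$ be the product measure on $\{\pm1\}^d$ with mean $v/2$.
\begin{enumerate}
\item Let $x_1,\dots,x_N$ be any points of the cube. Every distribution $\nu$ supported on $\{\sum_iw_ix_i:\|w\|_1\le A\}$ satisfies $W_1(\nu,\rho_0)\ge\sqrt d-A\sqrt{2\log(2N)}$.
\item Let $\nu=\frac1N\sum_i\mathcal K(x_i,\cdot)$, where $\mathcal K$ is any fixed signed kernel with unit mass and finite first moments. Then $\E W_1(\nu,\rho)\ge\frac14\sqrt d-\sqrt{\frac12\log N}$ for some target $\rho=\rho_v$ with $v\in\{0\}\cup\{\pm1\}^d$.
\end{enumerate}
\end{proposition}

See Appendix~\ref{app:exp} for the proof. Part 1 with $A=1$ covers $\sigma$-CFDMs for every noise law and step size, as well as the sampler of \citet{lyu}. It also shows that any successful filter must have large weights. Part 2 covers kernel density estimators of every order, and uses the convex hull argument for linear estimators \citep{donoho}.

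\subsection{Impact of the sample size}

The coefficients of the training points in \eqref{eq:extrapolated} depend only on their distances to the query. No rule of this kind, linear or not, recovers the score from polynomially many samples.

\begin{theorem}[Quasi-polynomially many samples are necessary]\label{thm:lower}
Let $\rho$ be uniform on the torus $(S^1)^d\subset\R^{2d}$, let $z=(x+g)/2$ be a fresh noisy sample, and let $N\le\exp(\frac1{200}\log^2d)$. With probability $1-o(1)$ over $z$ as $d\to\infty$, the following holds. For all real weights $w_1,\dots,w_N$ computed from $z$, the list of distances $(\|z-x_i/2\|)_{i\le N}$, and independent randomness,
\[
\E\Big[\,\Big\|\sum_iw_ix_i-\bar x_{1/2}(z)\Big\|\ \Big|\ z\Big]\ge d^{1/4}.
\]
\end{theorem}

This is proved in Appendix~\ref{app:lower}. On the same target, Theorem~\ref{thm:score} and Proposition~\ref{prop:analytic} give error $o(1)$ from $\exp(\log^Cd)$ samples. The sample complexity of distance-weighted score estimation on the torus is therefore $\exp(\log^{\Theta(1)}d)$.

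\section{Conclusion and future work}

A fixed linear combination of smoothed closed-form scores can generalize on sparsely sampled, high-dimensional data. Like the networks studied by \citet{scarvelis}, it leaves the convex hull of the training set and denoises unseen points almost optimally. The exponential cost of $\sigma$-CFDMs on our targets comes from the positivity of their weights.

Our result describes what smoothing can achieve in principle. The exponent $C$ is large, the weights are quasi-polynomially large, and we report no experiments. We also do not claim that neural networks implement this filter.

Several questions remain. The optimal power of $\log d$ is unknown, and Theorem~\ref{thm:lower} constrains score estimation rather than every possible sampler. Natural images also have global modes that violate \eqref{eq:unique}. Barycenters handle a few global factors well, while extrapolation handles many weakly coupled ones, so a model that combines the two is a natural next step.

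\appendix
\section{Proofs}

For a measure $Q$, we write $Q(f)=\int f\,dQ$. Complex vectors carry the Hermitian norm, and $\Log$ is the principal logarithm.

\subsection{Proof of Proposition~\ref{prop:stable}}\label{app:stable}

Let $a_i=e^{\ell_i}$. Differentiating the Laplace transform gives $\E[a_i\xi_ie^{-sa_i\xi_i}]=us^{u-1}a_i^ue^{-s^ua_i^u}$. Hence
\[
\E\frac{a_i\xi_i}{\sum_ja_j\xi_j}=\int_0^\infty\E\Big[a_i\xi_ie^{-s\sum_ja_j\xi_j}\Big]ds
=\int_0^\infty us^{u-1}a_i^u\,e^{-s^u\sum_ja_j^u}\,ds=\frac{a_i^u}{\sum_ja_j^u}.
\]

\subsection{Proof of Theorem~\ref{thm:score}}\label{app:score}

We split the error into a bias and a sampling error:
\[
\tilde x_t-\bar x_t=\Big(\sum_mc_m\bar x^{u_m}_t-\bar x^1_t\Big)+\sum_mc_m\big(\hat x^{u_m}_t-\bar x^{u_m}_t\big).
\]

\paragraph{Bias.} Let $\varrho=1-1/(2\kappa)$. Since $\kappa\ge(1+a)^{4/a}\ge16$, we have $0<w_m\le\frac14<w_*<\varrho$.

We first check that $\varphi$ maps the disc $|w|\le\varrho$ into $\Omega_{a,b}$. The number $\zeta=(1-w)^{-a/4}$ satisfies $|\arg\zeta|\le a\pi/8$ and $2^{-a/4}\le|\zeta|\le(2\kappa)^{a/4}$. Therefore
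\[
-\frac b2\le\frac ba\Big(2^{-a/4}\cos\frac{a\pi}8-1\Big)\le\Re\varphi(w)\le2^{a/4}+\frac ba\big(2^{a/4}-1\big)<2.
\]
Since $\tan(a\pi/8)<a/2$, we also have
\[
|\Im\varphi(w)|<\tfrac b2\Re\zeta=\tfrac12\big(b+a\Re\varphi(w)\big)\le\max\big(b,a\Re\varphi(w)\big).
\]

For $(t,z)\in\mathcal G$, the function $f(w)=\bar x_t^{\varphi(w)}(z)$ is thus holomorphic near this disc and bounded by $B$. The $c_m$ are Lagrange weights, so Hermite's remainder formula gives
\[
f(w_*)-\sum_mc_mf(w_m)=\frac1{2\pi i}\oint_{|w|=\varrho}\frac{f(w)}{w-w_*}\prod_m\frac{w_*-w_m}{w-w_m}\,dw .
\]
Each factor in the product has modulus at most $\frac{w_*-w_m}{\varrho-w_m}\le\frac{w_*}\varrho\le1-\frac1{2\kappa}$, and $|w-w_*|\ge\frac1{2\kappa}$. The bias is therefore at most $2\kappa Be^{-M/(2\kappa)}$.

\paragraph{Sampling error.} Fix a node $u=u_m$. Since $\varphi'\le b$ on $[0,\frac14]$, we have $0<u\le b/(4d)$. On the support of $\rho$, write $u\ell_{t,z}(x)=ur(x)+\langle v,\Psi(x)\rangle$ with
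\[
\Psi(x)=\tfrac1{\sqrt2}\big(x/\sqrt d,\ \|x\|^2/d\big),\qquad v=\sqrt2\,u\,\big(\sqrt d\,P\theta,\ -\beta d/2\big).
\]
On $\mathcal G$ we have $\|\Psi\|\le1$, $\|v\|\le\frac12$ and $|ur|\le\frac14$. In particular, $|u\ell_{t,z}|\le1$.

Let $\hat\rho$ be the empirical measure, and let $h(x)=(1,x/\sqrt d)\,e^{ur(x)}$, so that $\|h\|\le2$. Expanding the exponential gives
\[
\mathcal E:=\sup_{\|v\|\le1/2}\big\|(\hat\rho-\rho)\big(he^{\langle v,\Psi\rangle}\big)\big\|\le\sum_{k\ge0}\frac{2^{-k}}{k!}\big\|(\hat\rho-\rho)\big(h\otimes\Psi^{\otimes k}\big)\big\|,
\]
with Euclidean norms on tensors. Each norm on the right is the error of an average of $N$ independent vectors of norm at most $2$. Its expectation is at most $2/\sqrt N$, and so $\E\mathcal E\le4/\sqrt N$.

Write $\bar x^u_t=A/Z$ as in \eqref{eq:denoisers}, and $\hat x^u_t=\hat A/\hat Z$ with $\hat\rho$ in place of $\rho$. Then $Z\ge1/e$ and $\|\hat x^u_t\|\le\sqrt d$. Hence, throughout $\mathcal G$,
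\[
\|\hat x^u_t-\bar x^u_t\|=\frac{\|(\hat A-A)-(\hat Z-Z)\hat x^u_t\|}Z\le6\sqrt d\,\mathcal E .
\]
Finally, the nodes are equally spaced and $|w_*-w_l|\le1$, so
\[
\sum_m|c_m|\le\sum_m\frac{(4dM)^{M-1}}{(m-1)!\,(M-m)!}=(8d)^{M-1}\frac{M^M}{M!}\le\frac{(22d)^M}{8d}.
\]
The expected supremum of the sampling error is at most $24\sqrt{d/N}\,\sum_m|c_m|\le3(22d)^M/\sqrt N$. \qed

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:discrete}}\label{app:main}

The argument rests on two propositions. The first says that a hidden field tolerates complex single-site weights that are close to one \emph{on average}. Requiring this only on average is what produces the sector in $\Omega_{a,b}$. Set
\[
\Gamma=e^{6W+2},\qquad\vartheta=\frac\gamma{100},\qquad\delta=\frac{\gamma\vartheta}{4\Gamma^2}.
\]

\begin{proposition}\label{prop:zerofree}
Assume \eqref{eq:unique}. Let $\pi_j$ be any probability measures on the state spaces, and let $\omega_j$ be bounded complex functions with $\pi_j(|\omega_j-1|)\le\delta$. Then the complex measure $Q=e^{\sum\Phi_{ij}}\prod_j\omega_j\,d\pi_j$ satisfies $Q(1)\ne0$ and $\|Q(\psi_j)\|\le2|Q(1)|$ for all $j$.
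\end{proposition}

The second converts this into the hypotheses of Theorem~\ref{thm:score} and a Lipschitz bound for the flow.

\begin{proposition}\label{prop:analytic}
Let $\rho$ be a hidden field, let $r$ be $R$-admissible, and let $H\ge\max(1,R)$. Set $b=\delta/(4H)$. Set $a=\delta/(1+2R+e^{4R}K)$ if $\rho$ is $K$-regular, and $a=b/2$ otherwise.
\begin{enumerate}
\item Theorem~\ref{thm:score} applies with $B=2\sqrt d$, and $\mathcal G$ contains every $(t,z)$ with $\max_j\|P_j\theta\|\le H$ and $\beta\le H$.
\item For all $\theta$ and $\beta$, the probability measure proportional to $e^{r(x)+\langle\theta,x\rangle-\beta\|x\|^2/2}\rho(dx)$ has covariance of operator norm at most $L:=4/\delta$.
\end{enumerate}
\end{proposition}

We prove these in turn, and then compare Algorithm~\ref{alg} with the population flow.

\subsubsection{Proof of Proposition~\ref{prop:zerofree}}

A \emph{subsystem} is a set $A$ of vertices together with a choice, for each edge leaving $A$, either to delete it or to pin its outer endpoint to some state. Different edges may use different states. Let $h_i$ be the sum of the pinned potentials at $i\in A$, so that $|h_i|\le W$. The partition function of the subsystem is
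\[
Z=\int\exp\Big(\sum_{\text{edges }ik\text{ in }A}\Phi_{ik}+\sum_{i\in A}h_i\Big)\prod_{i\in A}\omega_i\,d\pi_i .
\]
For $j\in A$, integrating out the other vertices gives $Z=\int e^{h_j}G\,\omega_j\,d\pi_j$. The \emph{cavity function} $G$ does not depend on $h_j$.

We show by induction on $|A|$ that every cavity function is nowhere zero and that, for all states $y,y'$,
\begin{equation}\label{eq:claim}
\Big|\Re\Log\frac{G(y)}{G(y')}\Big|\le2W+1,\qquad
\Big|\Im\Log\frac{G(y)}{G(y')}\Big|\le(1+\gamma)\,\vartheta\sum_{i\in A,\ i\sim j}\tau_{ij}.
\end{equation}
If $|A|=1$, then $G=1$ and there is nothing to prove.

\paragraph{Consequences of \eqref{eq:claim}.} By \eqref{eq:unique}, the last bound is always at most $4\vartheta$, and it is at most $\vartheta$ if $j$ has a neighbor outside $A$. Fix a state $y_0$ and write $\Log(G/G(y_0))=\xi+\mathrm i\chi$. Then $|\xi|\le2W+1$ and $|\chi|\le4\vartheta$. If $j$ has a neighbor outside $A$, the oscillation of $\chi$ is at most $\vartheta$.

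For a real function $f$ with $|f|\le W$, let $p_f$ be the probability measure proportional to $e^{f+\xi}\pi_j$. Its density with respect to $\pi_j$ is at most $\Gamma$. Hence
\begin{equation}\label{eq:factor}
\int e^fG\,\omega_j\,d\pi_j=G(y_0)\;\pi_j(e^{f+\xi})\;p_f(\omega_je^{\mathrm i\chi}),
\qquad |p_f(\omega_je^{\mathrm i\chi})-1|\le\Gamma\delta+4\vartheta\le5\vartheta .
\end{equation}
Taking $f=h_j$ shows that $Z\ne0$.

\paragraph{Inductive step.} Let $|A|\ge2$ and $j\in A$. The value $G(y)$ is the partition function of the subsystem on $A\setminus\{j\}$ in which all edges to $j$ are pinned to $y$. It is nonzero by the inductive hypothesis and \eqref{eq:factor}.

Change these pins from $y'$ to $y$, one edge at a time. This expresses $G(y)/G(y')$ as a product of ratios of nonzero partition functions, one for each neighbor $i\in A$ of $j$. The two subsystems in the ratio for $i$ have the same cavity function at $i$. They differ only in their fields at $i$, which are $f=h_i+\Phi_{ij}(\cdot,y)$ and $f'=h_i+\Phi_{ij}(\cdot,y')$. By \eqref{eq:factor} at the vertex $i$, the ratio equals
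\begin{equation}\label{eq:ratio}
\frac{\pi_i(e^{f+\xi})}{\pi_i(e^{f'+\xi})}\cdot\frac{p_f(\omega_ie^{\mathrm i\chi})}{p_{f'}(\omega_ie^{\mathrm i\chi})}.
\end{equation}
Here $\chi$ has oscillation at most $\vartheta$, because $i$ has the neighbor $j$ outside $A\setminus\{j\}$. The first factor is positive, and its logarithm is at most $2\|\Phi_{ij}\|_\infty$ in absolute value.

For the second factor, write $\Delta=\Delta_{ij}\le4W$ and $\tau=\tau_{ij}$. If $\Delta=0$, this factor is one. Otherwise, the density $dp_f/dp_{f'}$ has mean one and takes values in some interval $[l,le^\Delta]$. By convexity, the total variation distance between $p_f$ and $p_{f'}$ is at most
\[
\frac{(le^\Delta-1)(1-l)}{l(e^\Delta-1)}\le\tanh(\Delta/4)=\tau,
\]
where the maximum is attained at $l=e^{-\Delta/2}$. Moreover,
\[
|dp_f/dp_{f'}-1|\le e^\Delta-1=\tau(e^{\Delta/2}+1)^2\le\Gamma\tau.
\]
Splitting $\omega_ie^{\mathrm i\chi}=e^{\mathrm i\chi}+(\omega_i-1)e^{\mathrm i\chi}$ and using one bound on each term gives
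\[
|(p_f-p_{f'})(\omega_ie^{\mathrm i\chi})|\le\tau\vartheta+\Gamma^2\tau\delta=(1+\gamma/4)\,\tau\vartheta .
\]
So the second factor in \eqref{eq:ratio} is $1+\zeta$, with $|\zeta|\le\frac{1+\gamma/4}{1-5\vartheta}\tau\vartheta\le2\vartheta$. It follows that
\[
|\Log(1+\zeta)|\le\frac{|\zeta|}{1-|\zeta|}\le\frac{1+\gamma/4}{1-7\vartheta}\,\tau\vartheta\le(1+\gamma)\,\tau\vartheta .
\]
Summing over $i$ proves \eqref{eq:claim}, since $2W+4\vartheta\le2W+1$.

Finally, take $A$ to be the set of all vertices. Then $Q(1)=Z\ne0$, and
\[
\frac{\|Q(\psi_j)\|}{|Q(1)|}=\frac{\|p_0(\psi_j\omega_je^{\mathrm i\chi})\|}{|p_0(\omega_je^{\mathrm i\chi})|}\le\frac{1+\Gamma\delta}{1-5\vartheta}\le2.
\]
This completes the proof. \qed

\subsubsection{Proof of Proposition~\ref{prop:analytic}}

\emph{Part 1.} The size conditions of Theorem~\ref{thm:score} hold because $\|x\|\le\sqrt d$, $|r|\le Rd$ and $R\le H\le1/b$.

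By orthogonality, $\ell_{t,z}(x)=\sum_j(r_j-E_j)(P_jx)+\text{const}$, with each $E_j$ of the form in \eqref{eq:regular}. On the support of $\nu_j$ we have $0\le E_j\le3H$. We regard $r_j$ and $E_j$ as functions of $y_j$. For $u=u'+\mathrm iu''\in\Omega_{a,b}$, set
\[
\pi_j\propto e^{u'(r_j-E_j)}\mu_j,\qquad\omega_j=e^{\mathrm iu''(r_j-E_j)} .
\]
Then $\pi_j(|\omega_j-1|)\le|u''|\,(R+\pi_j(E_j))$.

If $|u''|<b$, this is at most $4Hb=\delta$. When $a=b/2$, that case covers all of $\Omega_{a,b}$. In the remaining case, $\rho$ is regular, $0<u'<2$ and $|u''|<au'$. Apply \eqref{eq:regular} to $u'E_j$ and use $|u'r_j|\le2R$ to get $\pi_j(E_j)\le e^{4R}K/u'$. Then
\[
\pi_j(|\omega_j-1|)\le a(2R+e^{4R}K)\le\delta.
\]

The numerator and denominator of $\bar x^u_t(z)$ in \eqref{eq:denoisers} are entire in $u$. By Proposition~\ref{prop:zerofree}, the denominator has no zero in $\Omega_{a,b}$, and each of the $d$ blocks of the ratio has norm at most $2$.

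\emph{Part 2.} Let $\Sigma$ be the covariance, and let $v$ be a real vector with $\max_j\|P_jv\|\le1$. Absorb the real tilt into the $\pi_j$, and replace $\theta$ by $\theta+\zeta v$ for complex $|\zeta|\le\delta/2$. This introduces weights $\omega_j=e^{\zeta\langle v,\psi_j\rangle}$ with $|\omega_j-1|\le\delta$.

By Proposition~\ref{prop:zerofree}, each block of the tilted mean is holomorphic in $\zeta$ and bounded by $2$. The derivative of this mean at $\zeta=0$ is $\Sigma v$, so Cauchy's estimate gives $\max_j\|P_j\Sigma v\|\le4/\delta$. If $\Sigma\ne0$, a top eigenvector lies in $V_1\oplus\dots\oplus V_d$. Scaling it so that $\max_j\|P_jv\|=1$ shows that $\|\Sigma\|\le4/\delta$. \qed

\subsubsection{Completing the proof}

Below, $C$ depends only on $q,W,\gamma,K,R$ and may change from line to line. Set
\[
\Lambda=\frac1\eta,\qquad\varepsilon_0=\frac{\varepsilon^2}{9d},\qquad\alpha=\frac{\varepsilon_0}3e^{-2L\Lambda^2},
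\]
\[
g_0=\sqrt q+\sqrt{2\log(d/\varepsilon_0)},\qquad H=\Lambda(g_0+\Lambda+1)+R .
\]
Then $H\le C\sqrt\lambda/\eta\le C\lambda$ and $\log(1/(\alpha\varepsilon_0))\le C\lambda$.

\paragraph{Choice of filter.} Take $a$ and $b$ from Proposition~\ref{prop:analytic}, and let
\[
M=\Big\lceil2\kappa\log\frac{8\kappa\sqrt d}{\alpha\varepsilon_0}\Big\rceil,\qquad N\ge N_0:=\Big(\frac{6(22d)^M}{\alpha\varepsilon_0}\Big)^2 .
\]
The bound of Theorem~\ref{thm:score} is then at most $\alpha\varepsilon_0$. By Markov's inequality, with probability at least $1-\varepsilon_0$,
\begin{equation}\label{eq:good}
\|\tilde x_t(z)-\bar x_t(z)\|\le\alpha\qquad\text{whenever }\max_j\|P_j\theta\|\le H\text{ and }\beta\le H .
\end{equation}
In the regular case, $a$ is a constant and $\kappa=(1+4aH/\delta)^{4/a}\le\lambda^C$. Hence $M$ and $\log N_0$ are at most $\lambda^C$. Otherwise $\kappa=(3/2)^{8/b}\le e^{CH}$, and both are at most $\exp(C\sqrt\lambda/\eta)$. From now on, fix a training set that satisfies \eqref{eq:good}.

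\paragraph{The population flow.} Change variables to $s=t/(1-t)\in[0,\Lambda]$ and $Y=z/(1-t)$. Then $\theta=sY$ and $\beta=s^2$. Write $F(s,Y)=\bar x_t(z)$ and $\tilde F(s,Y)=\tilde x_t(z)$. By direct substitution, the population flow and Algorithm~\ref{alg} become
\[
Y'(s)=F(s,Y(s)),\qquad Y_{n+1}=Y_n+h_n\tilde F(s_n,Y_n),\qquad Y(0)=Y_0=z_0,
\]
where $h_n=s_{n+1}-s_n\le\Lambda(1+\Lambda)/S\le2H/S$. The Jacobian of $F$ in $Y$ is $s$ times a tilted covariance, so $F$ is $L\Lambda$-Lipschitz in $Y$.

By Gaussian concentration and a union bound, the seeds with $\max_j\|P_jz_0\|\le g_0$ have measure at least $1-\varepsilon_0$. Fix such a seed. Since $\|P_jF\|\le1$, we have $\|P_jY(s)\|\le g_0+\Lambda$ for all $s\le\Lambda$. So \eqref{eq:good} applies at every $(s,Y)$ with $\|Y-Y(s)\|\le1$. Differentiating the tilted mean along the flow gives
\[
\Big\|\frac d{ds}F(s,Y(s))\Big\|=\Big\|\operatorname{Cov}\big(x,\ \langle Y+sF,x\rangle-s\|x\|^2\big)\Big\|\le\sqrt d\cdot d\,(g_0+3\Lambda)\le3d^{3/2}H .
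\]

\paragraph{Tracking the flow.} Take $S\ge6d^{3/2}H^2/\alpha$, which follows from $S\ge e^{C\lambda}$. Let $e_n=\|Y_n-Y(s_n)\|$. As long as $e_n\le1$,
\[
e_{n+1}\le e_n+h_n\big(L\Lambda e_n+\alpha+3d^{3/2}Hh_n\big)\le(1+L\Lambda h_n)\,e_n+2\alpha h_n .
\]
Since $e_0=0$ and $\sum_nh_n=\Lambda$, induction gives $e_n\le2\alpha\Lambda e^{L\Lambda^2}\le1$ for all $n\le S$. Therefore
\[
\|\tilde x_T(z_S)-x^*(z_0)\|\le\alpha+L\Lambda e_S\le3\alpha e^{2L\Lambda^2}=\varepsilon_0 .
\]
The point $x^*(z_0)$ lies in the ball of radius $\sqrt d$, so the final projection cannot increase this distance. This proves part 1.

\paragraph{The output law.} On the remaining seeds, the two outputs differ by at most $2\sqrt d$. Their $L^2$ distance is thus at most $\varepsilon_0+2\sqrt{d\varepsilon_0}\le\varepsilon$. The ideal output has the law of $\E[x\mid x+\eta g]$ with $x\sim\rho^r$. Hence
\[
W_2(\tilde\rho,\rho^r)\le\varepsilon+\big(\E\|x-\E[x\mid x+\eta g]\|^2\big)^{1/2}.
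\]
The conditional mean is at least as accurate as the projection of $x+\eta g$ onto $V_1\oplus\dots\oplus V_d$, whose mean squared error is at most $\eta^2qd$. This proves part 2.

For Corollary~\ref{cor:discrete}, regularity holds by Appendix~\ref{app:regular}. Compare the conditional mean instead with the estimator that rounds each block to its nearest atom. Its mean squared error is at most $4\sum_j\mathbb P(\eta\|P_jg\|\ge p/2)$. This is at most $\varepsilon^2$ when
\[
\frac1\eta=\frac2p\Big(\sqrt q+\sqrt{2\log(4d/\varepsilon^2)}\Big).
\]
With this choice, $\lambda\le C\log(d/\varepsilon)$, where $C$ now depends on $p$. \qed

\subsection{Examples of regular factors}\label{app:regular}

Suppose that $\nu\{E\le n\}\le C_0n^q\,\nu\{E\le1\}$ for all integers $n\ge1$. Then
\[
\int Ee^{-E}d\nu\le C_0\sum_{n\ge1}n^{q+1}e^{1-n}\,\nu\{E\le1\},\qquad\int e^{-E}d\nu\ge e^{-1}\nu\{E\le1\},
\]
so \eqref{eq:regular} holds with $K$ depending only on $C_0$ and $q$. This growth condition holds in each of our examples:
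\begin{itemize}
\item If $\nu$ consists of atoms of mass at least $p$, then $\nu\{E\le1\}\ge p$.
\item If $\nu$ is uniform on a convex body, then contracting by $1/n$ towards a minimizer of the convex function $E$ maps $\{E\le n\}$ into $\{E\le1\}$.
\item If $\nu$ is uniform on a sphere, then $E$ is a multiple of the squared distance to a minimizer. Its sublevel sets are caps whose chordal radii grow at most like $\sqrt n$.
\end{itemize}
Multiplying $\nu$ by a density bounded above and below only changes $C_0$.

\subsection{Proof of Proposition~\ref{prop:exp}}\label{app:exp}

For $x\sim\rho_0$ and any $n$ points $v_i$ of the cube, the sub-Gaussian maximal inequality gives
\begin{equation}\label{eq:max}
\E\max_i\langle v_i,x\rangle/\sqrt d\le\sqrt{2\log n}.
\end{equation}

\emph{Part 1.} If $x$ is in the cube and $y=\sum_iw_ix_i$ with $\|w\|_1\le A$, then
\[
\|x-y\|\ge\langle x,x-y\rangle/\sqrt d\ge\sqrt d-A\max_i|\langle x_i,x\rangle|/\sqrt d .
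\]
Take expectations under any coupling, and apply \eqref{eq:max} to the $2N$ points $\pm x_i$.

\emph{Part 2.} Let $\mathcal R$ be the largest risk over the listed targets. Jensen's inequality gives $W_1(\mathcal K\rho_v,\rho_v)\le\mathcal R$ for each $v$. Draw $v_1,\dots,v_N$ independently and uniformly from the cube, and then draw $x_i\sim\rho_{v_i}$. The $x_i$ are independent samples from $\rho_0$. Applying Jensen's inequality conditionally on the $v_i$ gives
\[
\mathcal R\ge\E\,W_1\Big(\frac1N\sum_i\mathcal K\rho_{v_i},\,\rho_0\Big)\ge\E\,W_1\Big(\frac1N\sum_i\rho_{v_i},\,\rho_0\Big)-\mathcal R .
\]
The function $\max_i\langle v_i,\cdot\rangle/\sqrt d$ is $1$-Lipschitz and has mean at least $\sqrt d/2$ under each $\rho_{v_i}$. By \eqref{eq:max}, $2\mathcal R\ge\sqrt d/2-\sqrt{2\log N}$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We construct a direction in which the population denoiser is large, but in which the conditional mean of a training point given its distance is negligible. Small weights then miss this direction, and large weights add too much noise. Below, $c$ and $C$ are positive absolute constants and $d$ is large.

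\paragraph{Setup.} At $t=\frac12$ we have $\theta=2z=x+g$. The block norms $R_j=\|P_j\theta\|$ are i.i.d., with a continuous positive density on $(0,\infty)$ and mean at most $\sqrt3$. Let $k=\lfloor\frac1{25}\log d\rfloor$, so that $N\le d^{k/4}$, and define
\[
I_l=\Big[1+\frac{3l}{k+1},\ 1+\frac{3l+1}{k+1}\Big]\subset[1,4],\qquad l=0,\dots,k.
\]
With probability $1-o(1)$, we have $\sum_jR_j\le2d$, and each $I_l$ contains at least $n=\lceil cd/k\rceil$ of the numbers $R_j^2$. Fix such a $z$.

Let $\mathbf e_j=P_j\theta/R_j$. Describe a point of the torus by its angles $\phi_j$ from the $\mathbf e_j$, which are independent and uniform under $\rho$. The distance $\|z-x_i/2\|$ is a function of
\[
U_i=\langle\theta,x_i\rangle=\sum_jR_j\cos\phi_{ij}.
\]
After conditioning on the extra randomness, we may assume that $w$ is a function of $(U_1,\dots,U_N)$.

We use standard facts about the Bessel function
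\[
J_0(y)=\E e^{\mathrm iy\cos\phi}=\prod_{p\ge1}(1-y^2/\zeta_p^2),
\]
whose smallest positive zero is $\zeta_1\approx2.405$. With $J_1=-J_0'$, we have $\E[\cos\phi\,e^{\mathrm iy\cos\phi}]=\mathrm iJ_1(y)$. Also, $|J_0(y)|\le(1+cy^2)^{-1/4}$ for real $y$. This follows from $J_0(y)=1-y^2/4+O(y^4)$ near zero, $|J_0|<1$ away from zero, and $J_0(y)=O(|y|^{-1/2})$. Finally,
\[
\bar x_{1/2}(z)=\sum_jf(R_j)\,\mathbf e_j,\qquad f(y)=\frac d{dy}\log J_0(\mathrm iy)=\sum_p\frac{2y}{y^2+\zeta_p^2}.
\]

\paragraph{The direction.} Form $n$ disjoint groups of $k+1$ indices. Each group contains, for every $l$, one index $j$ with $s_l:=R_j^2\in I_l$. Give that index the divided-difference coefficient
\[
\alpha_j=\frac{(-1)^k}{R_j\prod_{l'\ne l}(s_l-s_{l'})},
\]
and set $\alpha_j=0$ outside the groups. Since $|s_l-s_{l'}|\ge2|l-l'|/(k+1)$, the sums over any one group satisfy
\[
\sum|\alpha_j|\le\frac{(k+1)^k}{k!}\le e^{k+1},\qquad\sum\alpha_jR_j^{2m+1}=0\quad(0\le m<k),
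\]
\[
\sum\alpha_jf(R_j)=\sum_p\frac2{\prod_l(s_l+\zeta_p^2)}\ge10^{-(k+1)} .
\]
Now rescale the coefficients so that $\alpha=\sum_j\alpha_j\mathbf e_j$ is a unit vector. Then
\begin{equation}\label{eq:signal}
\langle\alpha,\bar x_{1/2}(z)\rangle\ge\sqrt n\,(10e)^{-(k+1)}\ge d^{1/3}.
\end{equation}

\paragraph{Distances do not reveal this direction.} Let $h(U_1)=\E[\langle\alpha,x_1\rangle\mid U_1]$. The signed measure $\E[h(U_1);\,U_1\in\cdot\,]$ is supported on $[-2d,2d]$, and its Fourier transform is
\[
\mathcal F(\xi)=\mathrm i\sum_j\alpha_jJ_1(\xi R_j)\prod_{l\ne j}J_0(\xi R_l).
\]
The function $J_1/J_0$ is odd and holomorphic near the disc $|y|\le2$, so its $m$-th Taylor coefficient is $O(2^{-m})$. The $\alpha_j$ annihilate all of its terms of degree below $2k+1$. Also, $R_j\le2$ whenever $\alpha_j\ne0$, and $\sum_j|\alpha_j|\le\sqrt d$. Hence, for $|\xi|\le d^{-1/4}$,
\[
|\mathcal F(\xi)|\le\Big|\sum_j\alpha_j\frac{J_1}{J_0}(\xi R_j)\Big|\le C\sqrt d\,|\xi|^{2k+1}\le Cd^{(1-k)/2}.
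\]
For larger $|\xi|$, we use that each product has at least $nk\ge cd$ factors with $R_l\ge1$. This gives $|\mathcal F(\xi)|\le\sqrt d\,(1+c\xi^2)^{-cd}$, whose integral over $|\xi|>d^{-1/4}$ is at most $e^{-c\sqrt d}$.

By Fourier inversion, the signed measure has a density bounded by $Cd^{(1-k)/2}$. Its total variation $\E|h(U_1)|$ is therefore at most $Cd^{(3-k)/2}$. Since $N\le d^{k/4}$,
\begin{equation}\label{eq:blind}
\E\sum_i|h(U_i)|=o(1).
\end{equation}

\paragraph{Small and large weights.} Let $\mathbf d=\bar x_{1/2}(z)-\sum_iw_ix_i$ be the error.

Suppose first that $\mathbb P(\|w\|_2\le1)\ge\frac12$. On this event,
\[
\E\big[\|\mathbf d\|\,\big|\,U_1,\dots,U_N\big]\ge\E\big[\langle\alpha,\mathbf d\rangle\,\big|\,U_1,\dots,U_N\big]\ge\langle\alpha,\bar x_{1/2}(z)\rangle-\sum_i|h(U_i)| .
\]
By \eqref{eq:signal} and \eqref{eq:blind}, $\E\|\mathbf d\|\ge\frac12d^{1/3}-o(1)$.

Suppose instead that $\mathbb P(\|w\|_2>1)>\frac12$. Let $v_i=(\sin\phi_{ij})_{j\le d}$. The component of $\mathbf d$ orthogonal to all the $\mathbf e_j$ has norm $\|\sum_iw_iv_i\|$. By Hoeffding's inequality, $\|v_i\|^2\ge d/4$ for all $i$, except with probability at most $Ne^{-d/8}=o(1)$.

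Condition on all the cosines. Then $w$ and the norms $\|v_i\|$ are fixed, and the $v_i$ are independent and symmetric. The Khintchine--Kahane inequality gives
\[
\E\Big[\Big\|\sum_iw_iv_i\Big\|\ \Big|\ (\cos\phi_{ij})_{i,j}\Big]\ge c\,\Big(\sum_iw_i^2\|v_i\|^2\Big)^{1/2}.
\]
Hence $\E\|\mathbf d\|\ge c\sqrt d$. In both cases, the expected error exceeds $d^{1/4}$. \qed

\end{document}
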